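\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{B\arabic{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cm}{c_{\max}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}

\title{Complexity of Optimal Policies for Inventory Management\\ with Periodic and Controlled Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an inventory problem with resets, all stock must be discarded at least once every $k$ periods and may be discarded earlier. Lee et al.\ (2022) showed, under regularity assumptions, that four thresholds per period describe an optimal policy when the discount factor lies below a bound that depends on the instance. We ask how complicated the optimal policy can be when the discount factor is fixed in advance. For every rational discount factor in $(0,1)$, we show that the optimal ordering rule can evaluate any quantified Boolean formula, even though demand is i.i.d.\ and the only costs are linear charges for shortage and disposal. Consequently, for finitely supported integer demand, with numbers in binary and $k$ in unary, deciding whether to fill an empty store to capacity is PSPACE-complete. With at most $3k$ demand values, the worst-case number of order-up-to levels needed in one period is $2^{\Theta(k)}$, whereas one level suffices if early resets are forbidden. Both results extend to the water storage and retail models of Lee et al., and the exponential lower bound extends to Lipschitz demand densities. Our hard instances have exponentially large capacities and turn on exponentially small cost differences. For the same input model, we give a fully polynomial-time approximation scheme for the cost from the reset state that allows fixed ordering and reset costs.

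\medskip
\noindent\emph{Key words:} inventory theory and control, dynamic programming, reset control, computational complexity, approximation schemes
\end{abstract}

\section{Introduction}

Much of the practical value of inventory theory comes from the fact that its optimal policies are short. One number describes the solution of the newsvendor problem \citep{arrow1951}, and two numbers per period describe the solution of the periodic-review problem with a fixed ordering cost \citep{scarf1959}. These descriptions do not grow with the storage capacity or with the irregularity of demand. The numbers may be difficult to compute, but once they are known the policy fits on a card.

Some goods cannot be managed by these models because old and new units are commingled, or become obsolete together, so that the stock can only be discarded as a whole. \citet{mintz2017} and \citet{lee2022} model this by a \emph{reset}, which empties the store and restarts its clock. A reset is mandatory after $k$ periods and optional before then. \citet{lee2022} prove that the optimal policy is still short, with four thresholds per period, if the discount factor is below a bound determined by the costs, the capacity, and the demand density. They suggest that their conditions might be relaxed.

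In this paper, we approach the matter from the other side and ask which ordering rules can be optimal at all. The state is one stock level and a clock, so one might expect that a few more thresholds, or perhaps $O(k)$ of them, would cover every case. We show that the ordering rule can encode an arbitrary polynomial-space computation, and that this happens at every rational discount factor in $(0,1)$. We also show that short policies reappear once a relative error is allowed.

\subsection{Applications}

\subsubsection{Water Storage Problem}
A household with an intermittent supply keeps water in a tank that must be flushed regularly. It decides each day whether to flush and how much to buy. \citet{lee2022} propose distributing the optimal policy as a printed reference table, which makes the length of the policy a quantity of direct interest. We show that a table of exactly optimal order-up-to levels can be exponentially long, and that a nearly optimal table of polynomial length can be computed efficiently.

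\subsubsection{Retail Management Problem}
A retailer replenishes a product line that must be replaced within $k$ weeks. Orders and line changes carry fixed costs, so the value function need not be convex or monotone. Our lower bounds do not use the fixed costs. They are, however, the main obstacle for our approximation scheme.

\subsection{Related Literature}

\subsubsection{Inventory and Supply Chain Management}
The model, its dynamic programming equations, and the Binary Dynamic Search (BiDS) algorithm are due to \citet{mintz2017}. The retail variant and the four-threshold theorem are due to \citet{lee2022}, which is the work closest to ours. Neither paper gives a lower bound on the size of a policy or on the effort needed to find one. Policies with several order-up-to levels per period are familiar from models that limit the order quantity \citep{rossi2024}. There is no such limit here, apart from the size of the store.

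\citet{halman2009} prove that finite-horizon single-item inventory control with independent discrete demands is \#P-hard, and they give a fully polynomial-time approximation scheme (FPTAS) for convex costs. Their method was extended to nonlinear lot-sizing by \citet{halman2012} and to general convex or monotone dynamic programs by \citet{halman2014}. We borrow their idea of rounding each value function to a few steps. Our addition is a bound on the total decrease of the value function, which takes the place of convexity or monotonicity.

\subsubsection{Dynamic Programming and Computational Complexity}
The link between sequential decisions under uncertainty and PSPACE goes back to \citet{papadimitriou1985}. \citet{haase2015} prove PSPACE-completeness of a budget problem for acyclic Markov decision processes with one binary counter, and \citet{balaji2019} prove EXPTIME-completeness for Markov decision processes with a binary horizon. \citet{braverman2014} show that pricing compound options is PSPACE-hard. Their problem alternates expectations with positive parts, as the recursion in our proof does. In those works the reduction may design a transition graph or an underlying process. Here the dynamics are fixed and the same demand distribution acts in every state and period, so the entire computation must be stored in that distribution. We also use the PSPACE-completeness of quantified Boolean formulas \citep{stockmeyer1973} and the device of carrying each truth value together with its negation \citep{goldschlager1977}.

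\subsection{Outline and Contributions}

Our first contribution is to determine the complexity of reset control with explicitly listed integer demand and a unary deadline. For each fixed rational discount factor in $(0,1)$, deciding whether the first order after a reset should fill the store is PSPACE-complete (Theorem~\ref{thm:pspace}).

Our second contribution is an unconditional structural result. There are instances with at most $3k$ demand values in which every optimal policy uses at least $2^{k-4}$ order-up-to levels in a single period, and $16^k$ levels always suffice for that many demand values (Theorem~\ref{thm:levels}). The lower bound persists under all five technical assumptions of \citet{lee2022} (Proposition~\ref{prop:apps}). Their bound on the discount factor therefore cannot be replaced by any positive constant, even if ``four thresholds'' is weakened to ``a number of thresholds polynomial in $k$.''

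Our third contribution is an FPTAS for the cost from the reset state (Theorem~\ref{thm:fptas}). Its running time depends on the discount factor only through the length of its encoding.

Section~\ref{sec:model} states the model, Section~\ref{sec:structure} develops the lower bounds, and Section~\ref{sec:alg} gives the approximation scheme. Complete proofs are in the appendices.

\section{Reset Control Formulation and Applications}
\label{sec:model}

At epoch $n$ the state consists of the stock $x_n\in[0,\cm]$ and the age $t_n\in\{0,\dots,k\}$. The decision-maker chooses whether to reset, $r_n\in\{0,1\}$, with $r_n=1$ required when $t_n=k$. This leaves stock $\xi_n=(1-r_n)x_n$ and age $\tau_n=(1-r_n)t_n$. An order $u_n\ge0$ then raises the stock to $z_n=\xi_n+u_n\le\cm$, and
\[
x_{n+1}=(z_n-w_n)^+,\qquad t_{n+1}=\tau_n+1,
\]
where the demands $w_n\ge0$ are i.i.d.\ with finite mean. Order quantities are real numbers. The objective is to minimize
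\[
\E\sum_{n\ge0}\gamma^n\Big(c_uu_n+k_u\one\{u_n>0\}+H(z_n,\tau_n)+(k_r+c_rx_n)r_n\Big),
\]
where $\gamma\in(0,1)$, all cost parameters are non-negative, and
\[
H(z,t)=p\,\E(w-z)^++h\,\E(z-w)^++q(t)\,\E\min\{z,w\}
\]
collects the shortage, holding, and health costs.

Let $J$ be the optimal cost-to-go, and let $J_0=J(0,0)$. For $0\le t<k$, put
\begin{align*}
G(z,t)&=c_uz+H(z,t)+\gamma\,\E J((z-w)^+,t+1),\\
\bar J(x,t)&=\min_{x\le z\le\cm}\big\{G(z,t)+k_u\one\{z>x\}\big\}-c_ux .
\end{align*}
The dynamic programming equations (\citealp{mintz2017}; \citealp[Proposition~1]{lee2022}) read
\begin{equation}\label{eq:dp}
\begin{gathered}
J_0=\bar J(0,0),\qquad J(x,k)=J_0+k_r+c_rx,\\
J(x,t)=\min\{J_0+k_r+c_rx,\ \bar J(x,t)\}\quad(1\le t<k).
\end{gathered}
\end{equation}
They have a unique bounded solution, since the Bellman operator is a $\gamma$-contraction. We call a policy \emph{optimal} if it attains these minima in every state. An \emph{order-up-to level at age $t$} is a level $z>x$ that the policy selects, without resetting, in some state $(x,t)$. A four-threshold policy has at most one such level at each age.

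A \emph{cycle policy} prescribes the decisions from $(0,0)$ until the next reset, which occurs at a random time $T\in\{1,\dots,k\}$. Let $A$ be its expected discounted cost, including the cost of that reset, and let $B=\E\gamma^T\in[\gamma^k,\gamma]$. Repeating the cycle policy forever costs $A/(1-B)$. If $J_0$ is replaced by a trial value $v$ in the reset terms of \eqref{eq:dp}, then backward induction returns $\Upsilon(v)=\min(A+Bv)$ at $(0,0)$, where the minimum is over cycle policies. Hence $J_0=\min A/(1-B)$, and $\Upsilon(v)\le v$ if and only if $v\ge J_0$. BiDS is bisection on this test.

\subsection{Example: Water Storage Problem}
Here $k_u=k_r=h=0$ and $q$ is non-decreasing. To rule out degenerate cases, we use the term \emph{water storage instance} only when $c_u,c_r>0$ and $0<q(0)<\dots<q(k-1)<p$.

\subsection{Example: Retail Management Problem}
A \emph{retail instance} has $q\equiv0$ and $c_u,k_u,c_r,k_r,p,h>0$.

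\subsection{Example: Basic Problem}
The \emph{basic problem} is a common limit of the two examples. It has $c_r=1$ and a shortage penalty $p$, and all its other cost parameters are zero. In this case we write $H(z)=p\,\E(w-z)^+$.

\section{Structural Results}
\label{sec:structure}

We prove our lower bounds for the basic problem and then transfer them to the two applications.

\subsection{Technical Assumptions}

\begin{assumption}\label{as:1}
The discount factor and the cost parameters are rational, and $\cm$ is a positive integer. These numbers are written in binary. The deadline $k$ is written in unary.
\end{assumption}

Writing $k$ in unary is natural, because the input lists $q(0),\dots,q(k-1)$ and a policy has one rule for each age. It also means that our hardness results do not come from a long horizon.

\begin{assumption}\label{as:2}
Demand takes finitely many non-negative integer values with rational probabilities. The values and probabilities are listed in binary.
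\end{assumption}

Under \ref{as:2}, one-period costs can be evaluated exactly in polynomial time. We turn to demand densities in Section~\ref{sec:apps}.

\subsection{Proof Technique}

We work with marginal costs. In the basic problem, for integers $0\le x<\cm$, define
\begin{gather*}
d_t(x)=J(x+1,t)-J(x,t),\qquad \bar d_t(x)=\bar J(x+1,t)-\bar J(x,t),\\
\Delta_t(x)=G(x+1,t)-G(x,t),
\end{gather*}
and put $d_t(x)=0$ for $x<0$. Lemma~\ref{lem:inc} shows that
\begin{equation}\label{eq:delta}
\Delta_t(x)=e_t(x)-b(x),\quad\text{where}\quad e_t(x)=\gamma\,\E\, d_{t+1}(x-w),\quad b(x)=p\,\Prob(w>x).
\end{equation}
It also shows that $\bar d_t(x)=\Delta_t(x)^+$ whenever $e_t(x+1)$ is large enough. One backward step can therefore take a convolution, subtract a threshold, and keep the positive part. The following definition isolates this operation.

A \emph{chain} of length $N$ is a list $\cA_1,\dots,\cA_N$ of finite non-empty multisets of non-negative integers. It defines functions on $\mathbb Z$ by
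\begin{equation}\label{eq:chain}
F_0(v)=\one\{v=0\},\qquad F_j(v)=\Big(\sum_{a\in\cA_j}F_{j-1}(v-a)-1\Big)^+ .
\end{equation}
The multiset $\{0,0\}$ leaves the values $0$ and $1$ unchanged. We show that chains evaluate quantified Boolean formulas, and then that a single demand distribution can execute a whole chain in the correct order.

\subsection{Proof of the Policy Complexity}

We start with an upper bound that holds for the general model.

\begin{proposition}\label{prop:upper}
Suppose \ref{as:1} and \ref{as:2} hold, and that demand takes $\nu$ values. Then $G(\cdot,t)$ is concave between consecutive integers. Some optimal policy orders only up to integer levels, and uses at most $2^{\nu+k}$ of them. Moreover, $J_0$ and the values of $G$ at integers can be computed exactly in polynomial space.
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. Minimization preserves concavity, so the value functions are concave between consecutive sums of demand values. For the last claim we run BiDS without storing the value functions.

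The next result shows that neither kind of reset produces a complicated policy by itself.

\begin{proposition}\label{prop:periodic}
Consider the basic problem under \ref{as:1} and \ref{as:2}. If the deadline is removed, it is optimal to fill to capacity in every period and never reset. If the deadline is kept and early resets are forbidden, some optimal policy has at most one order-up-to level at each age, and these levels can be computed in polynomial time with a \#P oracle.
\end{proposition}

Without early resets, the marginal cost $d_t$ is non-decreasing in the stock, so $\Delta_t$ changes sign at most once. An early reset caps the cost of a small leftover, which creates a narrow bump in $d_t$ near zero. That bump will play the role of $F_0$. We now describe what chains can compute, identifying an integer with its binary digits.

\begin{proposition}\label{prop:logic}
Let $\Psi$ be a prenex quantified Boolean formula with $\ell\ge0$ free variables. One can compute in polynomial time a chain of some length $N_0$ and an integer $o\ge0$ such that $F_{N_0}(o+v)=\Psi(v)$ for $0\le v<2^\ell$.
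\end{proposition}

To sketch the proof, we store the truth table of each subformula and of its negation on separate intervals of the integers. The operation \eqref{eq:chain} forms conjunctions and disjoint unions of shifted tables. A quantifier combines the two halves of a table.

The central step is to realize a chain inside the inventory problem.

\begin{proposition}\label{prop:embed}
Fix a rational $\gamma\in(0,1)$. Let a chain of length $N\ge2$ have $\cA_{N-1}=\cA_N=\{0,0\}$, and let $v^*\ge0$ be an integer with $F_{N-2}(v^*)\in\{0,1\}$. One can compute in polynomial time an instance of the basic problem satisfying \ref{as:1} and \ref{as:2} with $k=N+2$, an integer $X\ge0$ with $X+5v^*+3\le\cm$, and a rational $\beta\in(0,1)$, with the following properties.
\begin{enumerate}
\item[(i)] $\bar J(x,1)\le J_0+x-1$ for all real $x\in[X,\cm]$.
\item[(ii)] Let $x=X+5v$ with $v\in\{0,\dots,v^*\}$. If $F_{N-2}(v)=0$, then $G(x+1,1)\le G(x,1)-\beta$. If $F_{N-2}(v)=1$, then $G(z,1)\ge G(x,1)+\beta$ for all integers $z\in(x,\cm]$.
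\item[(iii)] $\Delta_0(z)\le-\beta$ for all integers $0\le z\le\cm-2$. If $F_{N-2}(v^*)=0$, then also $\Delta_0(\cm-1)\le-\beta$. If $F_{N-2}(v^*)=1$, then $\Delta_t(\cm-1)\ge\beta$ for all $0\le t<k$.
\item[(iv)] Demand never exceeds $\cm$. It takes at most $N+3+\sum_j\nu_j$ values, where $\nu_j$ is the number of distinct elements of $\cA_j$.
\end{enumerate}
\end{proposition}

The full proof is in Appendix~\ref{app:proofs}, and it has three ingredients. First, one very likely demand value is tuned so that the reset threshold is between $2$ and $5$ at age $k-1$ and is below $1$ at all earlier ages. This starts the computation exactly once. Second, each $\cA_j$ receives its own group of demand values, and $F_j$ appears in the marginal cost at age $N-j$ on its own interval of stock levels. Every group acts in every period. We order their sizes and probabilities so that a group acting out of turn contributes less than the threshold $b$ and is erased. Third, each non-zero value of $F_j$ is accompanied by a much larger marginal cost one unit to its right. This guard makes it unprofitable to order past that point, and so turns the minimization over all higher stock levels into a pointwise positive part.

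We can now state the two lower bounds. Let \textsc{Fill} be the problem of deciding whether ordering up to $\cm$ is optimal in the state $(0,0)$.

\begin{theorem}\label{thm:pspace}
Under \ref{as:1} and \ref{as:2}, \textsc{Fill} is in PSPACE. For every fixed rational $\gamma\in(0,1)$, it is PSPACE-complete for the basic problem, and computing $J_0$ exactly for the basic problem is PSPACE-hard under polynomial-time Turing reductions.
\end{theorem}

\begin{theorem}\label{thm:levels}
Fix a rational $\gamma\in(0,1)$, and consider the basic problem under \ref{as:1} and \ref{as:2}.
\begin{enumerate}
\item[(i)] For every $k\ge5$, there is an instance with at most $3k$ demand values in which every optimal policy has at least $2^{k-4}$ order-up-to levels at age $1$. Every instance with at most $3k$ demand values has an optimal policy with at most $16^k$ levels.
\item[(ii)] Suppose that every instance has an optimal policy whose decision whether to order, at age $1$ and integer stock, is computed by a Boolean circuit of size bounded by a fixed polynomial in the length of the instance. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
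\end{enumerate}
\end{theorem}

Both theorems follow by applying Proposition~\ref{prop:embed} to suitable chains. Part (i) of Theorem~\ref{thm:levels} excludes short threshold descriptions unconditionally. Under a standard complexity assumption, part (ii) excludes every other description that is short and easy to evaluate, however long it takes to find.

\subsection{Policy Complexity for Water Storage and Retail Management Problems}
\label{sec:apps}

Call an instance \emph{regular} if demand has a density on $[0,\infty)$ that is bounded, Lipschitz continuous, and positive on $[0,\cm]$. Regular water storage and retail instances satisfy assumptions A1--A5 of \citet{lee2022}, by Propositions 7 and 8 of that paper.

\begin{proposition}\label{prop:apps}
Fix a rational $\gamma\in(0,1)$. The following hold for water storage instances, and separately for retail instances.
\begin{enumerate}
\item[(i)] Under \ref{as:1} and \ref{as:2}, \textsc{Fill} is PSPACE-complete, and the bounds of Theorem~\ref{thm:levels}(i) hold.
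\item[(ii)] For every $k\ge5$, there is a regular instance with $2^{k-4}$ disjoint intervals such that every optimal policy, started from $(0,0)$, orders up to a level in each of these intervals at age $1$ with positive probability.
\end{enumerate}
\end{proposition}

The comparisons in Proposition~\ref{prop:embed} hold with margin $\beta$, so they survive small positive costs and a slight smoothing of demand. Part (ii) shows that the many levels are actually used when the system is run. It does not conflict with the four-threshold theorem, because the fixed $\gamma$ exceeds the bound that theorem assigns to these instances.

\section{Algorithmic Results}
\label{sec:alg}

We return to the general model under \ref{as:1} and \ref{as:2}, with $\gamma$ part of the input. By Proposition~\ref{prop:upper}, we may restrict stock levels to $\{0,\dots,\cm\}$. Fix a rational $\varepsilon\in(0,1]$ and put $\delta=\varepsilon/(30k^2)$.

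\subsection{Rounded Binary Dynamic Search Algorithm}

Given a function $V\ge0$, we define its rounding $\hat V$ as follows. The point $0$ forms its own block, and $\hat V(0)=V(0)$. The remaining points are divided into blocks from left to right. A block that starts at $x'$ continues for as long as
\[
(1+\delta)^{-1}\big(V(x')+k_u\big)\le V(x)+k_u\le(1+\delta)\big(V(x')+k_u\big),
\]
and on this block we set $\hat V(x)=V(x')+\delta(V(x')+k_u)$. Thus
\begin{equation}\label{eq:round}
V(x)\le\hat V(x)\le(1+\delta)^2V(x)+3\delta k_u\one\{x>0\}.
\end{equation}

Put $L_t(z)=c_u(z-\gamma\E(z-w)^+)+H(z,t)\ge0$ and $V_k(x)=k_r+(c_u+c_r)x$. For a trial value $v\ge0$, compute for $t=k-1,\dots,0$
\begin{equation}\label{eq:pass}
\begin{aligned}
\hat G_t(z)&=L_t(z)+\gamma\,\E\hat V_{t+1}((z-w)^+),\\
V_t(x)&=\min\Big\{(1-\gamma^{k-t})v+V_k(x),\ \hat G_t(x),\ k_u+\min_{z\ge x}\hat G_t(z)\Big\}.
\end{aligned}
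\end{equation}
At $t=0$ only $x=0$ is needed, and the first term of the minimum is omitted. The three terms correspond to resetting, waiting, and ordering, so the minimizers define a cycle policy. We say that $v$ \emph{passes} if $\gamma^kv+V_0(0)\le v$. The algorithm is the following.
\begin{enumerate}
\item If $0$ passes, return its cycle policy. Otherwise set $\underline v=0$ and $\overline v=2(p\,\E w+k_r)/(1-\gamma)$.
\item While $\overline v>(1+\varepsilon/3)\underline v$, let $v=(\underline v+\overline v)/2$. Set $\overline v=v$ if $v$ passes, and set $\underline v=v$ otherwise.
\item Return the cycle policy computed for $\overline v$.
\end{enumerate}

\subsection{Performance Guarantee}

\begin{proposition}\label{prop:blocks}
Suppose \ref{as:1} and \ref{as:2} hold. The number of blocks of each $\hat V_t$, and the time needed to carry out \eqref{eq:pass}, are polynomial in $1/\varepsilon$ and in the lengths of the instance, $\varepsilon$, and $v$.
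\end{proposition}

A function with exponentially many local minima could need exponentially many blocks. The proof shows that the total decrease of $V_t$ on $\{0,\dots,x\}$ is at most $2k^2(V_t(x)+k_u)$, so only polynomially many oscillations are large enough to start a block. This inequality is linear in $V_t$, which is why it survives the expectation over demand.

\begin{theorem}\label{thm:fptas}
Suppose \ref{as:1} and \ref{as:2} hold. In time polynomial in the input length and $1/\varepsilon$, the algorithm returns a policy whose cost from $(0,0)$ is at most $(1+\varepsilon)J_0$. At each age, the policy divides the integer stock levels into polynomially many intervals, and on each interval it resets, waits, or orders up to one level.
\end{theorem}

Every cycle policy incurs at least $\gamma^kv$ of continuation cost, and \eqref{eq:pass} keeps this amount out of the rounded functions. The rounding error is therefore proportional to $(1-\gamma^k)v$, which is why $\delta$ need not shrink as $\gamma\to1$.

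\section{Conclusion}

With linear shortage and disposal costs, a deadline alone or a reset option alone leads to a base-stock policy. Together they allow the optimal ordering rule to encode any polynomial-space computation. A structural theorem for exactly optimal reset policies must therefore restrict the demand distribution, or tie the discount factor to the instance as \citet{lee2022} do. For explicitly listed integer demand, nearly optimal policies need neither restriction.

Our instances have strongly multimodal demand, exponentially large capacities and shortage penalties, and exponentially small margins. They do not show that four-threshold policies perform poorly, and they say nothing about unimodal demand. We also leave open the exact complexity of the problem when the costs do not depend on age and $k$ is written in binary.

\appendix
\section{Proof of Propositions and Theorems}
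\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\Lambda_t$ consist of $\cm$ and all sums of at most $k-t$ demand values, with repetition, that lie in $[0,\cm]$. We claim that $J(\cdot,t)$ and $G(\cdot,t)$ are concave between consecutive points of $\Lambda_t$. This is clear for $J(\cdot,k)$.

Let $l<l'$ be consecutive in $\Lambda_t$ with $t<k$. No demand value lies in $(l,l')$, so $H(\cdot,t)$ is linear on $[l,l']$. For a demand value $w\ge l'$, we have $(z-w)^+=0$ on $[l,l']$. For a demand value $w\le l$, the interval $(l-w,l'-w)$ contains no point of $\Lambda_{t+1}$. Hence $G(\cdot,t)$ is concave on $[l,l']$. A concave function attains its minimum over an interval at an endpoint, so for $x\in[l,l']$,
\[
\bar J(x,t)+c_ux=\min\Big\{G(x,t),\ k_u+\min_{z\in\Lambda_t,\,z\ge l'}G(z,t)\Big\}.
\]
This is concave, and so is $J(\cdot,t)$ by \eqref{eq:dp}. The display also shows that it suffices to order up to points of $\Lambda_t\subseteq\Lambda_0$. These are integers, and $|\Lambda_0|\le\binom{\nu+k}{k}+1\le2^{\nu+k}$.

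Let $Q$ be the product of the denominators in the input. For a deterministic cycle policy with integer levels, $A$ and $B$ are integer multiples of $Q^{-(2k+1)}$. Hence $J_0$ is a rational with denominator at most $Q^{2k+1}$. Never ordering shows that $J_0\le(p\,\E w+k_r)/(1-\gamma)$.

For rational $v$, we evaluate $\Upsilon(v)$ by a recursion of depth $k$ that loops over integer levels and demand values and keeps only running minima and sums. All numbers have polynomial length, so this uses polynomial space. Polynomially many bisection steps, followed by a continued fraction expansion, determine $J_0$ exactly. The same recursion with $v=J_0$ evaluates $G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:periodic}]
Every period costs at least $H(\cm)$ in expectation. Without a deadline, filling to capacity and never resetting attains this bound.

Now forbid early resets, so that $J=\bar J$ at ages below $k$. If $J(\cdot,t+1)$ is convex and non-decreasing, then $G(\cdot,t)$ is convex, and $J(\cdot,t)$ is again convex and non-decreasing. By the same induction, these functions are linear between integers. It is therefore optimal to order up to $S_t$, the least integer with $\Delta_t(S_t)\ge0$, where $S_t=\cm$ if there is none. Moreover, $d_t(x)=\Delta_t(x)$ for $x\ge S_t$, and $d_t(x)=0$ otherwise.

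Given $S_{t+1},\dots,S_{k-1}$, unrolling \eqref{eq:delta} expresses $\Delta_t(z)$ as the expectation of a polynomial-time computable function of $k-t$ demands. After denominators are cleared, this is a difference of two \#P functions. Bisection on $z$ then finds $S_t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logic}]
Let $\Psi$ have $s\ge1$ variables in total. Assign them to the binary digits $0,\dots,s-1$, with the free variables first and then the quantified ones from outermost to innermost.

\emph{Step 1: a layered network.} A network consists of layers of functions on $\mathbb Z$. Layer $0$ contains only $F_0$. Each function $P$ in layer $j$ has the form
\[
P(v)=\Big(\sum_{(Q,a)\in\mathcal E_P}Q(v-a)-1\Big)^+,
\]
where $\mathcal E_P$ is a non-empty multiset of pairs with $Q$ in layer $j-1$ and $a$ an integer, $|a|\le2^s$. For $Q,Q'\in\{0,1\}$ we have
\[
(2Q-1)^+=Q,\qquad(Q+Q'-1)^+=QQ',\qquad(2Q+2Q'-1)^+=Q+Q'\ \text{ if }QQ'=0 .
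\]
So a network can copy, multiply, and add disjointly, with shifts, at all points where the arguments are Boolean.

Fix a digit $i$ and a value $\omega\in\{0,1\}$. Start with $Q=F_0(\cdot-\omega2^i)$, and for each digit $l\ne i$ in turn replace $Q$ by the disjoint sum $Q+Q(\cdot-2^l)$. The result is the indicator of those $v\in[0,2^s)$ whose digit $i$ equals $\omega$.

Say that $(Q,\bar Q)$ \emph{represents} a Boolean function $\Theta$ of $s'$ variables if $Q=\Theta$ and $\bar Q=1-\Theta$ on $[0,2^{s'})$. We have just represented each variable. Negation exchanges the two members of a pair. The conjunction of $(Q,\bar Q)$ and $(Q',\bar Q')$ is represented by $(QQ',\ \bar Q+Q\bar Q')$, where the sum is disjoint. This gives the quantifier-free part of $\Psi$.

If $(Q,\bar Q)$ represents $\Theta$, then this pair and its shift $(Q(\cdot+2^{s'-1}),\bar Q(\cdot+2^{s'-1}))$ represent the two restrictions of $\Theta$ obtained by fixing the highest digit. Their conjunction implements a universal quantifier, and negation then gives an existential one. Using copies to carry functions between layers, we obtain a network of polynomial size whose last layer, numbered $N_0$, contains a function equal to $\Psi$ on $[0,2^\ell)$.

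\emph{Step 2: one function per layer.} Put $R_j=(N_0+1-j)2^s$. We construct $\cA_j$ and offsets $o_P\ge0$ such that
\[
F_j(o_P+v)=P(v)\quad\text{for all $P$ in layer $j$ and all }|v|\le R_j .
\]
In layer $0$ the offset is $0$. Suppose layer $j-1$ is done. Let $Z$ be the largest of $R_{j-1}$, the offsets in layer $j-1$, and $\sum_{i<j}\max\cA_i$. Then $F_{j-1}$ vanishes outside $[0,Z]$. Give the functions in layer $j$ the offsets $4Z,8Z,12Z,\dots$. Let $\cA_j$ contain the non-negative integer $o_{P'}-o_Q+a$ once for each $P'$ in layer $j$ and each $(Q,a)\in\mathcal E_{P'}$.

This element contributes $F_{j-1}(o_P-o_{P'}+o_Q+v-a)$ to the sum defining $F_j(o_P+v)$. Since $|v-a|\le R_{j-1}$, we have $o_Q+v-a\in[-Z,2Z]$. The contribution is therefore $0$ if $P'\ne P$, and it is $Q(v-a)$ if $P'=P$. This completes the induction. The number $Z$ grows by at most a polynomial factor per layer, so all numbers have polynomial length.
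\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Stock levels in this proof are integers unless stated otherwise.

\emph{Step 1: the instance.} Let $m\ge2$ be the largest size of any $\cA_j$, counted with multiplicity. Let $a^*$ be the maximum of $v^*$ and all elements of the $\cA_j$. Define the lengths
\begin{gather*}
W=5(a^*+1),\qquad U=(N+1)W+1,\qquad M=(N+1)^2U,\\
M_j=M+(N-j)U,\qquad Y_j=M_1+\dots+M_j,\qquad y^*=Y_N+5v^*,
\end{gather*}
with $Y_0=0$. Define the intervals $I_j=[Y_j,\ Y_j+(j+1)W)$ for $0\le j\le N$. Then $I_j\subseteq[jM,(j+1)M)$ and $y^*\in I_N$. Define the magnitudes
\begin{gather*}
\eta=\frac{\gamma(1-\gamma)}{4N},\qquad\theta=\frac{\eta}{(N+1)M},\qquad\lambda=\frac{\theta}{2m^N},\\
\lambda_j=\lambda^{N+1-j},\qquad\alpha_j=\prod_{i=1}^j\gamma\lambda_i,\qquad\theta_j=\theta\alpha_j,
\end{gather*}
with $\alpha_0=1$. Set $k=N+2$, $p=4/\theta_N$, and $\beta=\theta_N/4$. There are three kinds of demand.

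\emph{Small demands.} For each $j$ and each $a\in\cA_j$, counted with multiplicity, put probability $\lambda_j$ on $M_j+5a$. These values lie in $[M,2M]$. Their total probability $\rho$ satisfies $\rho\le Nm\lambda\le\theta/2$.

\emph{The typical demand.} Let $D$ be the least integer with
\[
\gamma\sum_j\sum_{a\in\cA_j}\lambda_j(D-M_j-5a)\ge3 .
\]
The left side is then less than $4$, and $D\ge3/\rho\ge6(N+1)M$. Put probability $\mu=1-\rho-\pi$ on $D$, where $\pi=(\gamma(1-\rho)-\theta)/(p+\gamma)$. Then $0<\pi\le\theta_N/4$, $\mu\ge1/2$, and $p\pi=\gamma\mu-\theta$. Set $\cm=D+y^*+1$ and $X=D+Y_{N-1}$.

\emph{Large demands.} Distribute the remaining probability $\pi$ over the $N+2$ values
\[
D+1,\qquad D+Y_j-1\quad(1\le j\le N-1),\qquad D+y^*,\qquad\cm,
\]
so that $b(z)=p\,\Prob(w>z)$ drops at these values, in increasing order, to $\theta_0,\theta_1,\dots,\theta_{N-1},\theta_N,0$. This is possible because $b(D)=\gamma\mu-\theta>\theta_0>\dots>\theta_N>0$.

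All these numbers are computable in polynomial time. Property (iv) and the bound $X+5v^*+3\le\cm$ are immediate. We record that $3\le\gamma\E(D-w)^+<4$, that $b(z)\ge p\mu\ge2$ for $z<D$, and that $b(z)\ge\theta_N$ for $z<\cm$. Since $H(z)=\sum_{i\ge z}b(i)$ and $\cm-D\le(N+1)M$, we also have
\begin{equation}\label{eq:tail}
H(D+y)\le(N+1)M\theta_j=\eta\alpha_j\qquad\text{for }y>Y_j,\ 0\le j\le N-1 .
\end{equation}
In particular, $H(D)\le\gamma+\eta\le1$.

\emph{Step 2: the reset thresholds.} By Lemma~\ref{lem:inc}, $\Delta_t(z)\le-1$ for $z<D$. So $\bar J(\cdot,t)$ is constant on $\{0,\dots,D\}$. Write this constant as $J_0+\sigma_t$, and note that $\sigma_0=0$.

At age $k-1$ and for $z\ge D$, we have $\Delta_{k-1}(z)=\gamma\Prob(w\le z)-b(z)\ge\gamma\mu-b(D)>0$. Hence $D$ minimizes $G(\cdot,k-1)$, and
\begin{equation}\label{eq:last}
\sigma_{k-1}=H(D)+\gamma\E(D-w)^+-(1-\gamma)J_0\le5 .
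\end{equation}
Let $t\le k-2$ and suppose $\sigma_{t+1}\le5$. From the level $D$, the next stock is $0$ unless demand is small. Since $J(0,t+1)\le J_0$, we get $G(D,t)\le H(D)+\gamma J_0+5\rho$. As $5\rho\le\eta$, it follows that
\[
\sigma_t\le\gamma+2\eta-(1-\gamma)J_0\le\frac{1+\gamma}2-(1-\gamma)J_0 .
\]
By backward induction this holds for all $0\le t\le k-2$. At $t=0$ it gives $(1-\gamma)J_0<1$, and then \eqref{eq:last} gives $\sigma_{k-1}\ge2$.

For $1\le t<k$, we thus have $J(x,t)=J_0+\min\{x,\sigma_t\}$ for $x\le D$. Because $\bar J(\cdot,t)$ is $1$-Lipschitz, $\bar J(x,t)\le J_0+5+x-D$ for all real $x\ge D$. This proves (i), and it yields the following facts:
\begin{equation}\label{eq:source}
\begin{aligned}
&d_t(x)=\bar d_t(x)\text{ for }x\ge D,\qquad d_t(x)=0\text{ for }5\le x<D&&(1\le t\le k-1),\\
&d_{k-1}(0)=d_{k-1}(1)=1,\\
&d_t(0)\le(1+\gamma)/2,\qquad d_t(x)=0\text{ for }1\le x<D&&(1\le t\le k-2).
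\end{aligned}
\end{equation}

\emph{Step 3: the induction hypothesis.} For $0\le j\le N-1$, define
\[
g_j(y)=d_{N-j}(D+y)\qquad\text{for }-2M\le y<(j+1)M .
\]
This is defined because $NM\le y^*$, and it vanishes for $y<0$ by \eqref{eq:source}. We prove the following by induction on $j$:
\begin{enumerate}
\item[(a)] $g_j(y)=0$ for $y\notin I_j$;
\item[(b)] $g_j(y)\le m^j\alpha_j$;
\item[(c)] $g_j(Y_j+5v)=\theta_jF_j(v)$ whenever $Y_j+5v\in I_j$;
\item[(d)] if $F_j(v)>0$, then $g_j(Y_j+5v+1)\ge(\gamma/2-(j+1)\eta)\,\alpha_j$.
\end{enumerate}
If $F_j(v)>0$, then $0\le5v\le jW$, so both $Y_j+5v$ and $Y_j+5v+1$ lie in $I_j$. In particular, (a) and (c) together imply that the identity in (c) holds on the whole domain of $g_j$.

Take $j=0$, which corresponds to age $k-2$, and let $0\le y<M$. By \eqref{eq:source}, small demands contribute nothing to $e_{k-2}(D+y)$. The demand $D$ contributes $\gamma\mu\,d_{k-1}(y)$. Large demands contribute at most $\pi$, and nothing when $y=0$. Therefore
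\begin{gather*}
\Delta_{k-2}(D)=\theta,\qquad e_{k-2}(D+1)\ge\gamma/2\ge\eta\ge H(D+1),\\
\Delta_{k-2}(D+y)<0\quad\text{for }5\le y<M .
\end{gather*}
Lemma~\ref{lem:inc} gives $g_0(0)=\theta$, $g_0(1)\ge\gamma/2-\eta$, $g_0(y)=0$ for $y\ge5$, and $g_0\le1$. This proves (a)--(d) for $j=0$.

\emph{Step 4: the contribution of each demand.} Let $1\le j\le N$, assume (a)--(d) for $j-1$, and put $t=N-j$. Then $1\le t+1\le k-2$. For $0\le y<(j+1)M$ with $y\le y^*$, write $e_t(D+y)=e'(y)+e''(y)$, where $e'$ is the contribution of the small demands.

If $w\ge D$, then $D+y-w<D$. By \eqref{eq:source}, such a demand contributes only if $w=D+y$. Hence
\begin{equation}\label{eq:large}
e''(0)\le\gamma\mu(1+\gamma)/2,\qquad0\le e''(y)\le\Prob(w=D+y)\le\theta_N/4\quad(y>0).
\end{equation}
The small demands contribute
\[
e'(y)=\sum_{i=1}^N\gamma\lambda_i\sum_{a\in\cA_i}g_{j-1}(y-M_i-5a),
\]
and all arguments lie in the domain $[-2M,jM)$ of $g_{j-1}$. Since $Y_{j-1}+M_i=Y_j+(j-i)U$, property (a) shows that the $i$th term vanishes unless $y\in I_j+(j-i)U$. These translates of $I_j$ are disjoint, so at most one term is non-zero. By (b), the $i$th term is at most $\gamma\lambda_im^N\alpha_{j-1}$. We have $\lambda_i\le\lambda$ for all $i$, and $\lambda_i\le\lambda\lambda_j$ for $i<j$. Thus
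\begin{equation}\label{eq:junk}
e'(y)\le\theta_{j-1}/2\ \text{ always},\qquad e'(y)\le\theta_j/2\ \text{ if $y\in I_j+(j-i)U$ with }i<j .
\end{equation}
Finally, $e'(0)=0$, so \eqref{eq:large} gives
\begin{equation}\label{eq:zero}
\Delta_t(D)\le\theta-\gamma\mu(1-\gamma)/2\le\theta-N\eta\le-\theta .
\end{equation}

\emph{Step 5: the induction step.} Suppose that $j\le N-1$. First let $y>0$ with $y\notin I_j$. We claim that $e'(y)\le b(D+y)/2$. If $y\in I_j+(j-i)U$ with $i>j$, then $y\le Y_j-2$, so $b(D+y)\ge\theta_{j-1}$. If this holds with $i<j$, then $y<Y_j+NU\le Y_{j+1}-2$, so $b(D+y)\ge\theta_j$. In both cases the claim follows from \eqref{eq:junk}. In all other cases $e'(y)=0$. Together with \eqref{eq:large}, the claim gives $\Delta_t(D+y)<0$. With \eqref{eq:zero} and Lemma~\ref{lem:inc}, this proves (a).

Now let $y\in I_j$. Then $D+y$ is not a demand value, and $b(D+y)=\theta_j$. Hence
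\begin{equation}\label{eq:window}
e_t(D+y)=\gamma\lambda_j\sum_{a\in\cA_j}g_{j-1}(y-M_j-5a).
\end{equation}
Since $\bar d_t\le e_t$, this proves (b). For $x=D+Y_j+5v$ with $Y_j+5v\in I_j$, it also gives
\begin{equation}\label{eq:signal}
\Delta_t(x)=\theta_j\Big(\sum_{a\in\cA_j}F_{j-1}(v-a)-1\Big).
\end{equation}
If $F_j(v)=0$, then $\Delta_t(x)\le0$, and so $\bar d_t(x)=0$, as (c) requires. If $F_j(v)>0$, then $F_{j-1}(v-a)>0$ for some $a\in\cA_j$. Property (d) for $j-1$, together with \eqref{eq:window}, \eqref{eq:tail}, and $N\eta\le\gamma/4$, gives
\[
e_t(x+1)\ge(\gamma/2-j\eta)\,\alpha_j\ge\eta\alpha_j\ge H(x+1).
\]
Lemma~\ref{lem:inc} now yields $\bar d_t(x)=\Delta_t(x)^+=\theta_jF_j(v)$ and $\bar d_t(x+1)\ge(\gamma/2-(j+1)\eta)\alpha_j$. This proves (c) and (d), and completes the induction.

\emph{Step 6: ages one and zero.} Take $j=N-1$, so that $t=1$. For $x=X+5v$ with $0\le v\le v^*$, equation \eqref{eq:signal} reads $\Delta_1(x)=\theta_{N-1}(2F_{N-2}(v)-1)$. If $F_{N-2}(v)=0$, this is at most $-\beta$. If $F_{N-2}(v)=1$, then (c) gives $\bar d_1(x)=\theta_{N-1}\ge\beta$, and \eqref{eq:min} gives the rest of (ii).

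Take $j=N$ in Step 4, so that $t=0$. We already know that $\Delta_0(z)\le-\beta$ for $z\le D$. For $0<y<y^*$ we have $b(D+y)\ge\theta_{N-1}$, so \eqref{eq:large} and \eqref{eq:junk} give $\Delta_0(D+y)\le-b(D+y)/4\le-\beta$. At $y^*\in I_N$, we have $b(D+y^*)=\theta_N$ and $e'(y^*)=2\theta_NF_{N-1}(v^*)=2\theta_NF_{N-2}(v^*)$. Hence $\Delta_0(\cm-1)\le-3\theta_N/4$ if $F_{N-2}(v^*)=0$, and $\Delta_0(\cm-1)\ge\theta_N$ if $F_{N-2}(v^*)=1$.

To finish (iii), we show that $\Delta_t$ is non-decreasing in $t$. By \eqref{eq:dp}, $J(\cdot,k-1)\le J(\cdot,k)$. Backward induction shows that $J(\cdot,t)$, and hence $\sigma_t$, is non-decreasing in $t$. Next, $d_{k-1}\le d_k$. Suppose $d_{t+1}\le d_{t+2}$. Then $\Delta_t\le\Delta_{t+1}$ by \eqref{eq:delta}. For $t\ge1$, equation \eqref{eq:min} then gives $d_t\le d_{t+1}$ on $x\ge D$. The same holds on $x<D$, because the increments of $\min\{x,\sigma\}$ in $x$ are non-decreasing in $\sigma$. The claim follows by backward induction.
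\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
By Proposition~\ref{prop:upper}, we can decide \textsc{Fill} in polynomial space by comparing $\cm$ with every other integer level.

For hardness, take a prenex quantified Boolean formula $\Psi$ with no free variables. Deciding whether it is false is PSPACE-complete \citep{stockmeyer1973}. Apply Proposition~\ref{prop:logic}, append $\{0,0\}$ twice to the chain, and apply Proposition~\ref{prop:embed} with $v^*=o$. By property (iii) and the concavity of $G$ between integers, filling to capacity is optimal if and only if $\Psi$ is false.

Now reduce the capacity by one and keep all other data. If $\Psi$ is true, then by (iii) no minimum that defines $\bar J(x,t)$ for $x\le\cm-1$ needs a level above $\cm-1$. The restriction of $J$ thus solves \eqref{eq:dp} for the smaller instance, and $J_0$ is unchanged. If $\Psi$ is false, then every policy for the smaller instance is a policy for the original one whose first level $z$ has $G(z,0)\ge J_0+\beta$. So the optimal cost increases. Two exact evaluations of $J_0$ therefore decide $\Psi$.
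\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
(i) The upper bound follows from Proposition~\ref{prop:upper}. For the lower bound, put $\ell=k-4$ and take
\[
\cA_1=\{1,1,3,3\},\qquad\cA_j=\{0,0,2^j,2^j\}\quad(2\le j\le\ell),\qquad\cA_{\ell+1}=\cA_{\ell+2}=\{0,0\}.
\]
Then $F_\ell$ is the indicator of the odd integers in $[0,2^{\ell+1})$. Apply Proposition~\ref{prop:embed} with $v^*=2^{\ell+1}-1$. By (iv), there are at most $3\ell+7\le3k$ demand values.

Let $v\in[0,v^*)$ be even and put $x=X+5v$. Consider any state at age $1$ with stock in $[x,x+\frac12]$. By property (ii) and concavity between integers,
\begin{align*}
G(z,1)&\ge G(x+1,1)+\beta/2&&\text{for }z\in[x,\,x+\tfrac12],\\
G(z,1)&\ge G(x+5,1)+\beta/2&&\text{for }z\in[x+\tfrac{11}2,\,\cm].
\end{align*}
By property (i), resetting costs at least $1$ more than the optimum. So every action other than ordering, without a reset, up to a level in $(x+\frac12,x+\frac{11}2)$ is suboptimal by at least $\beta/2$. These intervals are disjoint for the $2^\ell$ even values of $v$.

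(ii) Take a language in PSPACE. For each $\ell$, the construction of \citet{stockmeyer1973}, with the input bits left free, gives a prenex formula $\Psi$ of size polynomial in $\ell$ that defines the words of length $\ell$ in the language. Apply Proposition~\ref{prop:logic}, append $\{0,0\}$ twice, and apply Proposition~\ref{prop:embed} with $v^*=o+2^\ell-1$. By properties (i) and (ii) and concavity, every optimal policy orders nothing in the state $(X+5(o+v),1)$ if $\Psi(v)=1$, and orders a positive amount there if $\Psi(v)=0$. Composing the assumed circuit with the map $v\mapsto X+5(o+v)$ gives circuits of polynomial size for the language.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:apps}]
Start from an instance given by Proposition~\ref{prop:embed}, and put
\[
\zeta=\frac{(1-\gamma)\beta}{5(3\cm+p+3)} .
\]
Setting $c_u=\zeta$ and $q(t)=\zeta(t+1)/k$ gives a water storage instance. Setting instead $c_u=k_u=k_r=h=\zeta$ gives a retail instance. By Lemma~\ref{lem:perturb}, the value of each action changes by at most $\beta/5$. Hence any action that was suboptimal by at least $\beta/2$ remains suboptimal.

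(i) Consider the instance in the proof of Theorem~\ref{thm:pspace}. If $\Psi$ is true, filling to capacity remains suboptimal. If $\Psi$ is false, every lower integer level remains suboptimal, so filling to capacity is optimal by Proposition~\ref{prop:upper}. The proof of Theorem~\ref{thm:levels}(i) carries over because it has margin $\beta/2$. The upper bounds were proved for the general model.

(ii) Take the instance of Theorem~\ref{thm:levels}(i), change its costs as above, and replace $w$ by the following $w'$. With probability $\zeta/(2\cm+2)$, let $w'$ be an independent exponential variable with mean $1$. Otherwise let $w'=w+\zeta\chi/2$, where $\chi$ is independent with density $4u\exp(-2u)$ on $u\ge0$. The latter density has mean $1$, and its extension by zero is Lipschitz on $\mathbb R$. So the new instance is regular. Since $w\le\cm$, we have $\E|w-w'|\le\zeta$, and Lemma~\ref{lem:perturb} applies with the same bound.

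Consequently, from any stock in $[x,x+\frac12]$ at age $1$, every optimal policy orders up to a level in $(x+\frac12,x+\frac{11}2)$, for each of the $2^{k-4}$ values of $x$ in that proof. By property (iii) and concavity, every first level $z\le\cm-2$ was suboptimal by at least $\beta$. So the optimal first level exceeds $\cm-2\ge X+5v^*+1$. As the density is positive, each interval $[x,x+\frac12]$ is reached at age $1$ with positive probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
The values of all functions in \eqref{eq:pass} have a common denominator of polynomial length, since each step multiplies it by a fixed product of input denominators. Their numerators also have polynomial length.

Let $\cD(V;x)=\sum_{0\le i<x}(V(i)-V(i+1))^+$. Say that $V$ has \emph{type} $(a,a')$ if
\[
\cD(V;x)\le aV(x)+a'k_u\qquad\text{for all }x .
\]
The function $V_k$ has type $(0,0)$.

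\emph{Rounding.} Let $V$ have type $(a,a')$, and let $x\ge1$ lie in the block that starts at $x'$. Then $\cD(\hat V;x)\le(1+\delta)\cD(V;x')$ and $(1+\delta)V(x')\le\hat V(x)$. So $\hat V$ has type $(a,(1+\delta)a')$.

\emph{Expectation.} Let $\hat V_{t+1}$ have type $(a,a')$, and put $\Phi(z)=\gamma\E\hat V_{t+1}((z-w)^+)$. Then $\cD(\Phi;x)\le\gamma\,\E\,\cD(\hat V_{t+1};(x-w)^+)$, so $\Phi$ also has type $(a,a')$.

\emph{Minimization.} Write $V_t=\min\{\hat G_t,O\}$, where $O$ is the minimum of the first and third terms in \eqref{eq:pass}. The function $O$ is non-decreasing, and $O(y)\le k_u+\hat G_t(x)$ for $y\le x$. Hence
\begin{equation}\label{eq:almost}
V_t(y)\le V_t(x)+k_u\qquad(y\le x).
\end{equation}
Let $i_1<\dots<i_l$ be the points $i<x$ with $V_t(i)>V_t(i+1)$, and assume there is at least one. At each of them $V_t(i+1)<O(i)\le O(i+1)$, so $V_t(i+1)=\hat G_t(i+1)$. The decrease of $V_t$ there is thus at most the decrease of $\hat G_t$.

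The decrease at $i_1$ is at most $k_u$ by \eqref{eq:almost}. To bound the others, note that $\hat G_t$ is the sum of three non-negative functions: a non-decreasing function, the non-increasing function $p\,\E(w-z)^+$, and $\Phi$. The decreases at $i_2,\dots,i_l$ therefore sum to at most
\begin{align*}
p\,\E(w-i_1-1)^++\cD(\Phi;i_l+1)&\le\hat G_t(i_1+1)+a\,\hat G_t(i_l+1)+a'k_u\\
&\le(a+1)\big(V_t(x)+k_u\big)+a'k_u,
\end{align*}
where the last step uses \eqref{eq:almost}. So $V_t$ has type $(a+1,\,a+a'+2)$. Iterating at most $k-1$ times and using $(1+\delta)^k\le2$, we obtain
\begin{equation}\label{eq:variation}
\cD(V_t;x)\le\kappa\big(V_t(x)+k_u\big)\qquad(1\le t\le k),\quad\text{where }\kappa=2k^2 .
\end{equation}

\emph{Counting blocks.} If $k_u=0$, then $V_t$ is non-decreasing by \eqref{eq:almost}. Apart from at most three blocks, each block starts at a value more than $1+\delta$ times the positive starting value of the previous block. The ratio of any two positive values has polynomial length, so the number of blocks is polynomial.

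If $k_u>0$, then \eqref{eq:variation} gives $V_t(x)+k_u\ge(\kappa k_u+\cD(V_t;x))/(2\kappa)$. The total decrease of $\ln(V_t+k_u)$ is thus at most
\[
\sum_{i<\cm}\frac{2\kappa\big(\cD(V_t;i+1)-\cD(V_t;i)\big)}{\kappa k_u+\cD(V_t;i+1)}
\le2\kappa\ln\Big(1+\frac{\cD(V_t;\cm)}{\kappa k_u}\Big)\le2\kappa\ln\Big(2+\frac{\max V_t}{k_u}\Big).
\]
Its total variation is then at most $(4\kappa+1)\ln(2+\max V_t/k_u)$. Each block after the second accounts for at least $\ln(1+\delta)$ of this variation, so the number of blocks is again polynomial.

\emph{Running time.} If $\hat V_{t+1}$ has $n_b$ blocks and demand takes $\nu$ values, then $\hat G_t$ is linear on each of $O(\nu n_b)$ intervals of integers. A scan from right to left gives $\min_{z\ge x}\hat G_t(z)$ and its minimizers. This gives $V_t$ and the minimizing actions on $O(\nu n_b)$ intervals, where ordering up to $x$ itself is recorded as waiting. A scan from left to right then finds the ends of the new blocks by solving linear inequalities.
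\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fptas}]
Since $x_0=0$, every cycle policy satisfies
\[
\sum_{t<T}\gamma^t(z_t-x_t)=\sum_{t<T}\gamma^t(z_t-\gamma x_{t+1})+\gamma^Tx_T .
\]
It follows that
\begin{equation}\label{eq:cycle}
A+(B-\gamma^k)v=\E\Big[\sum_{t<T}\gamma^t\big(k_u\one\{z_t>x_t\}+L_t(z_t)\big)+\gamma^T\big((1-\gamma^{k-T})v+V_k(x_T)\big)\Big],
\end{equation}
and every term on the right is non-negative.

Unroll \eqref{eq:pass} along the cycle policy that it defines, using $\hat V_t\ge V_t$. By \eqref{eq:cycle}, this policy satisfies $A+Bv\le\gamma^kv+V_0(0)$. So if $v$ passes, its cycle policy costs $A/(1-B)\le v$.

Next let $A$ and $B$ belong to an optimal cycle policy with integer levels, so that $A=(1-B)J_0$. Unrolling \eqref{eq:pass} along this policy and using the upper bound in \eqref{eq:round} gives
\[
V_0(0)\le(1+\delta)^{2k}\Big(A+(B-\gamma^k)v+3\delta\,\E\sum_{t=1}^T\gamma^tk_u\one\{x_t>0\}\Big).
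\]
If $x_t>0$, then an order was placed earlier in the cycle. Hence the last expectation is at most $kA$. Also $(1+\delta)^{2k}(1+3k\delta)\le\exp(5k\delta)\le1+10k\delta$. For $v\ge J_0$ we have
\[
A+(B-\gamma^k)v\le(1-\gamma^k)v\le k(1-\gamma)v\le k(1-B)v .
\]
Combining these estimates,
\[
\gamma^kv+V_0(0)-v\le A+Bv-v+10k^2\delta(1-B)v=(1-B)\big(J_0-(1-\varepsilon/3)v\big).
\]
Therefore every $v\ge(1+\varepsilon/2)J_0$ passes.

If $0$ passes, the returned policy has cost $0$. Otherwise $J_0>0$, and $J_0\ge Q^{-(2k+1)}$ by the proof of Proposition~\ref{prop:upper}. The initial $\overline v$ is at least $2J_0$, so it passes. Throughout the search, $\overline v$ passes and $\underline v$ does not, so $\overline v\ge J_0$ and $\underline v<(1+\varepsilon/2)J_0$. The search stops no later than when $\overline v-\underline v\le\varepsilon J_0/4$, which takes polynomially many steps. The returned policy costs at most
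\[
\overline v\le(1+\varepsilon/3)(1+\varepsilon/2)J_0\le(1+\varepsilon)J_0 .
\]
Proposition~\ref{prop:blocks} and its proof bound the time per step and the number of intervals.
\end{proof}

\section{Statement and Proof of Lemmas}

\begin{lemma}\label{lem:inc}
Consider the basic problem under \ref{as:1} and \ref{as:2}. The functions $J(\cdot,t)$ and $\bar J(\cdot,t)$ are non-decreasing and $1$-Lipschitz on $[0,\cm]$. For integers $0\le x<\cm$, equation \eqref{eq:delta} holds with $0\le e_t(x)\le\gamma$, and
\begin{equation}\label{eq:min}
\bar d_t(x)=\Big(\min_{z\in\{x+1,\dots,\cm\}}\ \sum_{i=x}^{z-1}\Delta_t(i)\Big)^+ .
\end{equation}
Consequently,
\[
e_t(x)-H(x)\le\bar d_t(x)\le\Delta_t(x)^+\le e_t(x),
\]
and $\bar d_t(x)=\Delta_t(x)^+$ whenever $x+1<\cm$ and $e_t(x+1)\ge H(x+1)$.
\end{lemma}

\begin{proof}
The first claim holds for $J(\cdot,k)$. If it holds for $J(\cdot,t+1)$, then $G(z,t)-z$ is non-increasing, because $H$ is non-increasing. The function $\bar J(x,t)=\min_{z\ge x}G(z,t)$ is non-decreasing. Let $x<x'$, and let $z$ attain $\bar J(x,t)$. If $z\ge x'$, then $\bar J(x',t)=\bar J(x,t)$. Otherwise $\bar J(x',t)\le G(x',t)\le G(z,t)+x'-x$. So $\bar J(\cdot,t)$ is $1$-Lipschitz, and $J(\cdot,t)$ inherits both properties by \eqref{eq:dp}.

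For integer $x$ and $w$, we have $J((x+1-w)^+,t+1)-J((x-w)^+,t+1)=d_{t+1}(x-w)$. Also $H(x+1)-H(x)=-b(x)$. This gives \eqref{eq:delta}. By Proposition~\ref{prop:upper}, $\bar J(x,t)=\min\{G(x,t),\bar J(x+1,t)\}$ with all minima taken over integers, which gives \eqref{eq:min}.

Taking $z=x+1$ in \eqref{eq:min} gives the upper bounds. Since $e_t\ge0$ and $\sum_{i\ge x}b(i)=H(x)$, every sum in \eqref{eq:min} is at least $e_t(x)-H(x)$. If $e_t(x+1)\ge H(x+1)$, the same estimate shows that every sum starting at $x+1$ is non-negative. The minimum in \eqref{eq:min} is then attained at $z=x+1$.
\end{proof}

The \emph{value of an action} in a state is its expected one-period cost plus the discounted optimal cost-to-go that follows it.

\begin{lemma}\label{lem:perturb}
Take an instance of the basic problem under \ref{as:1} and \ref{as:2}. Let a second instance have the same $\gamma$, $k$, $\cm$, $p$, and $c_r$, and let all its other cost parameters lie in $[0,\zeta]$. Suppose its demand $w'$ can be coupled with $w$ so that $\E|w-w'|\le\zeta$. Then the values of any action in any state differ between the two instances by at most $\zeta(3\cm+p+3)/(1-\gamma)$.
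\end{lemma}

\begin{proof}
Evaluate an action in both instances, using the cost-to-go $J$ of the first instance in both cases. The parameters $c_u$, $h$, and $q(t)$ each change the result by at most $\zeta\cm$. The parameters $k_u$ and $k_r$ each change it by at most $\zeta$. The change of demand alters the shortage cost by at most $p\zeta$. By the Lipschitz bound in Lemma~\ref{lem:inc}, it alters the expected cost-to-go by at most $\zeta$. The total change is at most $\zeta'=\zeta(3\cm+p+3)$.

The Bellman operator of the second instance thus moves $J$ by at most $\zeta'$ in the supremum norm. It is a $\gamma$-contraction, so its fixed point is within $\zeta'/(1-\gamma)$ of $J$. The values of an action therefore differ by at most $\zeta'+\gamma\zeta'/(1-\gamma)=\zeta'/(1-\gamma)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arrow et~al.(1951)]{arrow1951}
Arrow KJ, Harris T, Marschak J (1951) Optimal inventory policy. \emph{Econometrica} 19(3):250--272.

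\bibitem[Balaji et~al.(2019)]{balaji2019}
Balaji N, Kiefer S, Novotn\'y P, P\'erez GA, Shirmohammadi M (2019) On the complexity of value iteration. \emph{Proc.\ ICALP 2019}. arXiv:1807.04920.

\bibitem[Braverman and Pasricha(2014)]{braverman2014}
Braverman M, Pasricha K (2014) The computational hardness of pricing compound options. \emph{Proc.\ Innovations in Theoretical Computer Science (ITCS 2014)}.

\bibitem[Goldschlager(1977)]{goldschlager1977}
Goldschlager LM (1977) The monotone and planar circuit value problems are log space complete for P. \emph{SIGACT News} 9(2):25--29.

\bibitem[Haase and Kiefer(2015)]{haase2015}
Haase C, Kiefer S (2015) The odds of staying on budget. \emph{Proc.\ ICALP 2015}. arXiv:1409.8228.

\bibitem[Halman et~al.(2014)]{halman2014}
Halman N, Klabjan D, Li CL, Orlin J, Simchi-Levi D (2014) Fully polynomial time approximation schemes for stochastic dynamic programs. \emph{SIAM Journal on Discrete Mathematics} 28(4):1725--1796.

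\bibitem[Halman et~al.(2009)]{halman2009}
Halman N, Klabjan D, Mostagir M, Orlin J, Simchi-Levi D (2009) A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. \emph{Mathematics of Operations Research} 34(3):674--685.

\bibitem[Halman et~al.(2012)]{halman2012}
Halman N, Orlin JB, Simchi-Levi D (2012) Approximating the nonlinear newsvendor and single-item stochastic lot-sizing problems when data is given by an oracle. \emph{Operations Research} 60(2):429--446.

\bibitem[Lee et~al.(2022)]{lee2022}
Lee Y, Mintz Y, Aswani A, Shen ZJM, Yang C (2022) Optimal policy for inventory management with periodic and controlled resets. arXiv:2209.03571.

\bibitem[Mintz et~al.(2017)]{mintz2017}
Mintz Y, Shen ZJM, Aswani A (2017) Local water storage control for the developing world. \emph{Proc.\ 56th IEEE Conference on Decision and Control}, 5074--5079. arXiv:1703.07528.

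\bibitem[Papadimitriou(1985)]{papadimitriou1985}
Papadimitriou CH (1985) Games against nature. \emph{Journal of Computer and System Sciences} 31(2):288--301.

\bibitem[Rossi et~al.(2024)]{rossi2024}
Rossi R, Chen Z, Tarim SA (2024) On the stochastic inventory problem under order capacity constraints. \emph{European Journal of Operational Research} 312:541--555.

\bibitem[Scarf(1959)]{scarf1959}
Scarf H (1959) The optimality of $(S,s)$ policies in the dynamic inventory problem. Technical report, Stanford University.

\bibitem[Stockmeyer and Meyer(1973)]{stockmeyer1973}
Stockmeyer LJ, Meyer AR (1973) Word problems requiring exponential time. \emph{Proc.\ 5th ACM Symposium on Theory of Computing}, 1--9.

\end{thebibliography}
\end{document}
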